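# Selecting the Best Arm with Unrestricted Means: The Unique Minimax-Regret Rule and the Support of Its Least-Favorable Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize the minimax-regret (MMR) rule for selecting the best of $J$ arms from Gaussian estimates when the mean vector ranges over all of $\mathbb R^J$. The characterization covers independent arms with arbitrary variances, stratified designs, and every covariance matrix when $J=3$. A proper least-favorable prior exists and has exponential tails in the contrasts. Its Bayes rule is deterministic, admissible, and the unique MMR rule. Joo (2025) states a characterization on a compact cube in which $J$ support points always suffice. We show that this support bound is false. With three arms it fails at every sufficiently small departure from equal contrast variances, and the required number of points tends to infinity as one arm becomes noisier than the other two. In its place we prove that $O(\log^{2(J-1)}(1/\eta))$ points, together with a fallback rule, give worst-case regret within $\eta$ of the optimum on all of $\mathbb R^J$.

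## 1 Introduction

A randomized controlled trial (RCT) with several arms usually estimates some arms more precisely than others. A decision-maker (DM) who must adopt one arm has to decide how to use this difference in precision. Joo (2025) studies the question under the minimax-regret (MMR) criterion, with means in a cube $[-B,B]^J$. The main result there states that the MMR rule is unique and deterministic, and that it is Bayes against a least-favorable prior with exactly one support point per arm.

We prove uniqueness and determinism for Gaussian estimates without any bound on the means. Our only condition is that deleting arms strictly lowers the minimax value. We verify it for independent arms, for stratified designs, and for all three-arm problems. We also identify the mass that a least-favorable prior gives to each arm: the prior probability that an arm is best equals the probability that it is selected.

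The claim of one point per arm cannot be kept, even on a cube. With three arms it holds under equal precision but fails under every sufficiently slight departure from it. No other function of $J$ can replace it, since three independent arms already require arbitrarily many points. The distinction matters in practice. The three-arm rule that Joo computes under unequal precision has worst-case regret growing linearly in $B$, although the MMR value is bounded. A finite description does survive in approximate form, with a number of points polylogarithmic in the accuracy.

Two arguments give these results. For existence, we note that when the means are far apart the DM effectively faces fewer arms. Blending the MMR rule with rules for the smaller problems then shows that nature loses by sending mass to infinity. For the unbounded support size, we expand the problem around the case of one noisy arm and two precise arms. A bounded number of support points forces the limiting decision boundary to have a form that violates the minimax inequalities.

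### 1.1 Related Literature

The closest work is Joo (2025), from which we take the problem and its dual formulation. The proof of the support bound there (Theorem 2.1(ii)) applies Carathéodory's theorem to a game in which the DM has $J$ pure strategies. That is the game without data. With data, pure strategies are functions of the observation, and the argument does not apply.

Under permutation symmetry the empirical success rule is optimal (Bahadur, 1950; Bahadur and Goodman, 1952). The configuration with one good arm and equal inferior arms goes back at least to Somerville (1954). The two-arm Gaussian problem is solved in Hirano and Porter (2009) and Tetenov (2012). Masten (2023) studies many treatments and shows that empirical success can fail in unbalanced designs.

Guggenberger and Huang (2025) and Aradillas Fernández et al. (2025) compute approximate minimax solutions. The latter obtain $\eta$-least-favorable priors with $O(\eta^{-2}\log I)$ points for a menu of $I$ rules with bounded risk. They also warn that the Bayes rule against such a prior need not be nearly minimax. Our approximation result controls the rule itself. Support size has also been studied for estimating a bounded normal mean (Casella and Strawderman, 1981; Barletta and Dytso, 2026), where it grows with the parameter space.

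Several techniques are borrowed. Obtaining compactness from a strict inequality against the problem at infinity follows Lions (1984), and our exponential weights follow Agmon (1982). We also use sign-change arguments in the tradition of Karlin (1968), a posterior growth bound of the kind in Brown (1971), and moment matching as in Ghosal and van der Vaart (2001).

Section 2 characterizes the MMR rule. Section 3 studies the number of support points. Section 4 gives the finite approximation, and Section 5 concludes. Proofs are in the Appendix.

## 2 Characterization of the MMR Rule for Unrestricted Means

### 2.1 The Selection Problem

**Setup and notation.** Let $\mathcal J=\{1,\dots,J\}$ with $J\ge2$. The DM observes $x=\theta+Z$, where $\theta\in\mathbb R^J$ is unknown and $Z\sim\mathcal N(0,\Sigma)$ with $\Sigma$ known and positive definite. Write $p_\theta$ for the density of $x$, $e_k$ for the unit vectors, and $\varphi,\Phi$ for the standard normal density and distribution function. The *spread* of a vector is $\operatorname{sp}(x)=\max_ix_i-\min_ix_i$.

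A rule $\psi$ is a measurable map from $\mathbb R^J$ to the probability simplex. Rules that agree a.e. are identified. The letters $c,C$ denote positive constants whose values may change between occurrences.

**Risk and values.** The regret risk, minimax value, and Bayes risk are

$$R(\theta,\psi)=\max_i\theta_i-\sum_i\theta_i\,\mathbb E_\theta\psi_i(x),\qquad V=\inf_\psi\sup_{\theta\in\mathbb R^J}R(\theta,\psi),\qquad r(\pi)=\inf_\psi\int R(\theta,\psi)\,d\pi .$$

Priors are Borel probability measures. A prior is *least favorable* if $r(\pi)=V$. We use three further values:

- $V_{[B]}$ is the minimax value on $[-B,B]^J$.
- $V^{(N)}$ is the supremum of $r(\pi)$ over priors with at most $N$ support points.
- $V_S$ is the minimax value for selecting from a nonempty set $S\subseteq\mathcal J$ after observing $x_S$.

Put $V^-=\max_{S\ne\mathcal J}V_S$.

**Assumption G (Gap).** $V^-<V$.

### 2.2 Designs That Satisfy the Gap Condition

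The information matrix for contrasts is

$$Q=\Sigma^{-1}-\frac{\Sigma^{-1}\mathbf 1\mathbf 1^\top\Sigma^{-1}}{\mathbf 1^\top\Sigma^{-1}\mathbf 1}.$$

**Theorem 2.1 (Every Arm Raises the Value).** *Assumption G holds if $J\le3$, or if $Q_{ij}\le0$ for all $i\ne j$. The set of $\Sigma$ satisfying Assumption G is open.*

*Proof.* See Appendix B.1.

The sign condition holds for every diagonal $\Sigma$. It is preserved when information matrices are added. It therefore holds for the efficient combination of independent strata, each of which has its own intercept and compares independent samples from some of the arms.

### 2.3 Nature's Least-Favorable Prior and the DM's Unique MMR Rule

**Theorem 2.2 (Characterization on $\mathbb R^J$).** *Under Assumption G, a least-favorable prior exists. There are constants $\kappa,c,C>0$, depending only on $\Sigma$, such that the following hold for every least-favorable prior $\pi$.*

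*(i) $\int e^{\kappa\operatorname{sp}(\theta)}d\pi\le C$.*

*(ii) The scores $h_i(x)=\int\theta_ip_\theta(x)\,d\pi$ are distinct for a.e. $x$. The deterministic rule $\delta$ that selects the largest score is the unique MMR rule. It is admissible, and $R(\theta,\delta)=V$ on the support of $\pi$.*

*(iii) The best arm is unique $\pi$-a.s., and for every $i$,*

$$\pi(\theta_i=\max\nolimits_j\theta_j)=\int\mathbb E_\theta\delta_i(x)\,d\pi>0 .$$

*(iv) $0\le V-V_{[B]}\le Ce^{-cB}$ for all $B>0$.*

*Proof.* See Appendix B.2.

Uniqueness is among all rules, including randomized rules and rules that are not location invariant. By (iii), every least-favorable prior has at least $J$ support points.

## 3 The Number of Support Points

### 3.1 Priors with One Point per Arm

**Proposition 3.1 (Rigidity).** *Let $\pi$ have support $\{\theta^1,\dots,\theta^J\}$, where arm $k$ is the unique best arm at $\theta^k$. Then either*

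$$\theta^k=b+\lambda\Sigma e_k\quad(k\in\mathcal J)\qquad\text{for some }b\in\mathbb R^J,\ \lambda>0, \tag{3.1}$$

*or every Bayes rule against $\pi$ has worst-case regret at least $cB$ on $[-B,B]^J$ for all large $B$.*

*Proof.* See Appendix B.3.

Under (3.1), the ratio $(\theta^i_i-\theta^i_j+\theta^j_j-\theta^j_i)/\operatorname{Var}(x_i-x_j)$ equals $\lambda$ for every pair. For the prior in Table 2(b) of Joo (2025), the three ratios are $1.48$, $0.65$, and $0.61$. The associated rule therefore has unbounded regret.

**Theorem 3.1 (Slightly Unequal Precision).** *Let $J=3$. For all $\Sigma$ in a neighborhood of the identity, a least-favorable prior with three support points exists if and only if the three variances $\operatorname{Var}(x_i-x_j)$ are equal.*

*Proof.* See Appendix B.4.

### 3.2 No Bound in Terms of the Number of Arms

**Theorem 3.2 (Unbounded Support Size).** *Fix an integer $N\ge1$.*

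*(i) There is $\varepsilon_N>0$ such that $V^{(N)}<V$ for any three independent arms whose variances satisfy $\sigma_1^2+\sigma_2^2\le\varepsilon_N\sigma_3^2$.*

*(ii) For every $J\ge3$, the set of $\Sigma$ with $V^{(N)}<V$ is open and contains diagonal matrices.*

*In these cases every least-favorable prior has more than $N$ support points.*

*Proof.* See Appendix B.5.

**Corollary.** *For every $J\ge3$ and every $N$ there is a diagonal $\Sigma$ such that, for all large $B$, no prior with at most $N$ points is least favorable on $[-B,B]^J$. For $J=N=3$, the same conclusion holds for every $\Sigma$ near the identity with unequal contrast variances.*

*Proof.* We have $V^{(N)}<V$, by Theorem 3.2 in the first case and by Theorem 3.1 and Lemma A.4 in the second. By Theorem 2.2(iv), $V_{[B]}>V^{(N)}$ for large $B$. ∎

The Corollary disproves Theorem 2.1(ii) of Joo (2025) in its own setting.

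## 4 Finite Approximation of the MMR Rule

Proposition 3.1 shows that a Bayes rule against a few points can behave badly when the estimates are far apart. We correct this with a *fallback rule* $\psi^\circ$, built in Lemma A.3, which discards trailing arms and solves the remaining problem. For a rule $\psi$ and $M>0$, define the blend

$$\psi^{[M]}=(1-\chi_M)\psi+\chi_M\psi^\circ,\qquad \chi_M(x)=\min\{1,e^{\kappa(\operatorname{sp}(x)-M)}\}. \tag{4.1}$$

Both $\psi^\circ$ and $\kappa$ depend only on $\Sigma$.

**Theorem 4.1 (Polylogarithmically Many Points Suffice).** *Under Assumption G there is $C=C(\Sigma)$ with the following property. For every $\eta\in(0,1/2)$ there are $M\le C\log(1/\eta)$ and a prior with at most $C\log^{2(J-1)}(1/\eta)$ support points such that every Bayes rule $\tilde\delta$ against it satisfies*

$$\sup_{\theta\in\mathbb R^J}R(\theta,\tilde\delta^{[M]})\le V+\eta .$$

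*Proof.* See Appendix B.6.

The theorem bounds the size of the prior. It does not bound the time needed to find it.

## 5 Concluding Remarks

In the designs of Theorem 2.1, the MMR criterion selects one deterministic rule without any bound on the means. The least-favorable prior can require arbitrarily many points, although polylogarithmically many suffice for a given accuracy. We do not know whether Assumption G holds for every covariance matrix when $J\ge4$, or whether a single covariance matrix can force infinite support. Non-Gaussian location families are not covered.

# Appendix

## A Preliminary Results

Let $\Pi x=x-\mathbf 1(\mathbf 1^\top\Sigma^{-1}x)/(\mathbf 1^\top\Sigma^{-1}\mathbf 1)$ and $H=\Pi\mathbb R^J$. The spread is a norm on $H$. A rule is *invariant* if it depends only on the contrasts of $x$. Write $\Pi\pi$ for the image of a prior under $\Pi$.

**Lemma A.1 (Minimax Theorem and Reduction to Contrasts).**

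*(i) $0<V<\infty$, an MMR rule exists, and $V=\sup_\pi r(\pi)$. An MMR rule selects each arm with positive probability at every $\theta$.*

*(ii) $r(\pi)\le r(\Pi\pi)$, and $r(\Pi\pi)$ is the least $\pi$-average risk of an invariant rule.*

*(iii) $r(\pi)$ is nondecreasing in $\Sigma$ in the semidefinite order. The values $V$ and $V^{(N)}$ are continuous in $\Sigma$ and depend only on the covariance of the contrasts.*

*Proof.* (i) The empirical success rule has loss at most $\operatorname{sp}(Z)$, and the uniform prior on $\{e_1,e_2\}$ has positive Bayes risk. Fan (1953) shows that $\min\sup=\sup\min$ for a function that is convex and lower semicontinuous on a compact convex set and concave in its second argument. Apply this to the weak* compact set of rules in $L^\infty$ and the finitely supported priors. A rule with $\psi_i=0$ a.e. has regret $t$ at $te_i$, so it is not MMR.

(ii) The vectors $\Pi x$ and $x-\Pi x$ are independent, and the law of the second is constant over $\theta\in H$. Averaging over it turns any rule into an invariant rule with the same selection probabilities on $H$. An invariant rule has the same risk at $\theta$ and $\Pi\theta$.

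(iii) Monotonicity holds because the DM can add noise. Multiplying $\theta$ and $Z$ by $t>0$ multiplies risks by $t$. Hence $t^{-2}\Sigma\preceq\Sigma'\preceq t^2\Sigma$ implies that the values differ by a factor of at most $t$. The last claim follows from (i) and (ii). ∎

**Lemma A.2 (Screening).** *Given a rule $\psi$ and $K>0$, let $\psi^K$ follow $\psi$, except that an arm with $x_i<\max_jx_j-K$ is replaced by the empirical leader.*

*(i) The loss of $\psi^K$ is at most $K+\operatorname{sp}(Z)$. Its risk is bounded and Lipschitz, with constants depending only on $K$ and $\Sigma$, and*

$$R(\theta,\psi^K)\le R(\theta,\psi)+\mathbb E(\operatorname{sp}(Z)-K)_+ .$$

*(ii) If $\psi$ has bounded risk, its loss $L$ satisfies $\sup_\theta\mathbb E_\theta[Le^{\operatorname{sp}(Z)}]<\infty$.*

*Proof.* (i) The loss bound follows from $\theta=x-Z$. For the same reason, a replacement costs at most $\operatorname{sp}(Z)-K$. The Lipschitz bound follows by differentiating the density and using the loss bound.

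(ii) We have $e^{\operatorname{sp}(Z)}\le\sum_{i,j}e^{Z_i-Z_j}$. Tilting by $e^{w^\top Z}$ shifts the mean by $\Sigma w$, so

$$\mathbb E_\theta[Le^{w^\top Z}]\le e^{w^\top\Sigma w/2}\{R(\theta+\Sigma w,\psi)+\operatorname{sp}(\Sigma w)\}.\qquad∎$$

**Lemma A.3 (Blending).** *Let Assumption G hold and fix an MMR rule $\delta$. There are a rule $\psi^\circ$ and constants $\kappa,\gamma,C>0$ such that, for all $M>0$ and all $\theta$,*

$$R(\theta,\delta^{[M]})\le V-\gamma\chi_M(\theta)+Ce^{-\kappa M}. \tag{A.1}$$

*Proof.* Put $\gamma=(V-V^-)/3$. For each nonempty $S\subseteq\mathcal J$, let $\delta_S$ be an MMR rule for the problem on $S$. The fallback rule draws $U$ uniformly from $(0,D)$, forms $S(x)=\{i:\max_jx_j-x_i<U\}$, and applies $\delta_{S(x)}^K$ to $x_{S(x)}$. Its loss is at most $K+\operatorname{sp}(Z)$.

The set $S(\theta)$ is independent of $Z$ and contains the best arm. It is a proper subset when $\operatorname{sp}(\theta)\ge D$. Also $\Pr(S(x)\ne S(\theta)\mid Z)\le J\operatorname{sp}(Z)/D$. Thus, for $\operatorname{sp}(\theta)\ge D$,

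$$R(\theta,\psi^\circ)\le V^-+\mathbb E(\operatorname{sp}(Z)-K)_++\frac JD\,\mathbb E[\operatorname{sp}(Z)(K+\operatorname{sp}(Z))].$$

Choose $K$ and then $D$ so that the right side is at most $V-2\gamma$.

For $\kappa\le1$ we have $|\chi_M(x)-\chi_M(\theta)|\le\kappa\chi_M(\theta)e^{\operatorname{sp}(Z)}$. By Lemma A.2(ii),

$$R(\theta,\delta^{[M]})\le(1-\chi_M(\theta))V+\chi_M(\theta)R(\theta,\psi^\circ)+C\kappa\chi_M(\theta),$$

with $C$ independent of $\kappa$ and $M$. Choose $\kappa$ with $C\kappa\le\gamma$. This proves (A.1) when $\operatorname{sp}(\theta)\ge D$. Otherwise use $\chi_M(\theta)\le e^{\kappa(D-M)}$. ∎

**Lemma A.4 (Compactness).** *Let Assumption G hold. Any sequence of priors on $H$ with $r(\pi_n)\to V$ is tight, and its weak limit points are least favorable. In particular, a least-favorable prior on $H$ exists, and one with at most $N$ points exists if and only if $V^{(N)}=V$.*

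*Proof.* Integrating (A.1) gives, for every prior,

$$\gamma\int\chi_M\,d\pi\le V-r(\pi)+Ce^{-\kappa M}. \tag{A.2}$$

Since $\chi_M=1$ on $\{\operatorname{sp}\ge M\}$, the sequence is tight. If $\pi$ is a limit point, Lemma A.2(i) gives, for every rule $\psi$,

$$V\le\int R(\theta,\psi^K)\,d\pi\le\int R(\theta,\psi)\,d\pi+\mathbb E(\operatorname{sp}(Z)-K)_+ .$$

Let $K\to\infty$. The remaining claims follow from Lemma A.1, because a weak limit of $N$-point priors has at most $N$ points. ∎

For a function $g$ on $\mathbb R$, write $\bar g(u)=\int g(x)\varphi(x-u)\,dx$.

**Lemma A.5 (Few Sign Changes).** *Suppose each $g_n$ is bounded and continuous and either vanishes identically or has at most $N$ zeros. Suppose the sequence $\bar g_n$ is locally uniformly bounded. Along a subsequence:*

*(i) there is a finite set $F$ such that $g_n$ is bounded in $L^1(I)$ for every compact $I$ disjoint from $F$;*

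*(ii) if $g_n\to g$ locally uniformly, then $\bar g_n\to\bar g$ locally uniformly.*

*Proof.* Pass to a subsequence on which the sign changes $x_{nj}$ are fixed in number and converge in $[-\infty,\infty]$. Let

$$P_n(x)=\prod_j\big(\sinh x-\tanh(x_{nj})\cosh x\big).$$

Then $P_ng_n$ has constant sign, and $P_n$ is a combination of the functions $e^{lx}$, $|l|\le N$, with convergent coefficients. Since $\int g_ne^{ux}\varphi=e^{u^2/2}\bar g_n(u)$, the integrals $\int|P_ng_n|e^{ux}\varphi$ are bounded for each $u$. This gives (i), with $F$ the set of finite limits of the $x_{nj}$.

For (ii), let $P_n^\infty$ be the product of the factors with $|x_{nj}|\to\infty$. Its coefficients converge to those of $\pm e^{lx}$ for some integer $l$. The other factors are bounded away from zero outside a compact set. The preceding bound, used at $u\pm2$, therefore makes the tails of $P_n^\infty g_ne^{u_nx}\varphi$ uniformly small whenever $u_n\to u$. Hence

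$$\int P_n^\infty g_ne^{u_nx}\varphi\to\pm\int ge^{(u+l)x}\varphi .$$

By convergence of the coefficients and boundedness of $\bar g_n$, the left side equals $\pm\int g_ne^{(u_n+l)x}\varphi+o(1)$. ∎

**Lemma A.6 (Limits of Exponential Sums).** *Let $E_n(x)=\sum_{i=1}^Nc_{ni}e^{u_{ni}x}$, where each $u_{ni}$ converges in $[-\infty,\infty]$. Suppose $E_n$ is bounded in $L^1(I)$ for every compact $I$ disjoint from a finite set $F$. Then a subsequence converges locally uniformly to $\sum_wP_w(x)e^{wx}$, where $w$ ranges over the finite limits of the exponents and each $P_w$ is a polynomial. If all $c_{ni}$ with $u_{ni}\to w$ have one sign, then $P_w$ is a constant of that sign or zero.*

*Proof.* Merge equal exponents, and let $\mathsf T^h$ denote translation of the argument by $h$. Fix a finite limit $w$, and let $E_n^w$ collect the terms with $u_{ni}\to w$. Put

$$A_n(\zeta)=\prod_{u_{ni}\not\to w}\frac{\zeta-e^{u_{ni}}}{1+e^{u_{ni}}}.$$

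These polynomials converge to one that is nonzero at $e^w$. The polynomials $B_n$ interpolating $1/A_n$ at the nodes $e^{u_{ni}}\to e^w$ therefore converge too. Since $E_n^w=B_n(\mathsf T^1)A_n(\mathsf T^1)E_n$, the sequence $E_n^w$ is bounded in $L^1(I)$ for an interval $I$ with $(I+\mathbb Z)\cap F=\emptyset$.

Expand $E_n^w$ in the divided differences of $u\mapsto e^{ux}$ at its exponents. These converge locally uniformly to the linearly independent functions $x^je^{wx}/j!$. The coefficients are therefore bounded, and a subsequence of $E_n^w$ converges to some $P_w(x)e^{wx}$. If the $c_{ni}$ in $E_n^w$ have one sign, evaluation at $x=0$ bounds them, which gives the last claim.

The remainder $D_n=E_n-\sum_wE_n^w$ satisfies the same $L^1$ bounds. It is annihilated by

$$\prod_{u_{ni}\to\infty}(1-e^{-u_{ni}h}\mathsf T^h)\prod_{u_{ni}\to-\infty}(1-e^{u_{ni}h}\mathsf T^{-h}).$$

Thus $|D_n(x)|\le o(1)\sum_{0<|l|\le N}|D_n(x+lh)|$, uniformly in $x$ and $h\ge1$. For $x$ in a compact set, average over a unit interval of $h$ far enough out that all the points $x+lh$ avoid $F$. This shows $D_n\to0$ locally uniformly. ∎

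## B Proofs of the Main Results

Notation introduced within a proof is local to it.

### B.1 Proof of Theorem 2.1

Openness follows from Lemma A.1(iii). Suppose some proper subset has $V_S\ge V$, and take such an $S$ of minimal size. Then $|S|\ge2$, which settles $J=2$. By minimality the problem on $S$ satisfies Assumption G, so it has a least-favorable prior $\pi'$ by Lemma A.4.

Let $T=\mathcal J\setminus S$. The matrix $Q$ is positive semidefinite with kernel $\mathbb R\mathbf 1$. Hence $Q_{TT}$ is positive definite, and $A=-Q_{TT}^{-1}Q_{TS}$ satisfies $A\mathbf 1=\mathbf 1$. For every contrast vector $w$ we have $Q\Sigma w=w$. Therefore $Z_T-AZ_S=Q_{TT}^{-1}(QZ)_T$ is independent of the contrasts of $Z_S$.

Draw $\theta_S\sim\pi'$, set $\theta_T=A\theta_S-D\mathbf 1$, and project onto $H$. Under this prior, $x_T-Ax_S$ has a fixed law, so the contrasts of $x_S$ are sufficient.

We can choose $D$ so that each arm in $T$ is worse, by at least $1$, than a fixed mixture of arms in $S$ throughout the support:

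- If $Q_{ij}\le0$ off the diagonal, then $A\ge0$ entrywise, because a positive definite matrix with nonpositive off-diagonal entries has a nonnegative inverse. Take $D=1$ and use the rows of $A$.
- If $J=3$, then $|S|=2$. We may take $\pi'$ to be the symmetric two-point prior at the two worst-case differences for the empirical success rule, which is Bayes against it. Any large $D$ works.

Moving probability from $T$ to these mixtures shows that every rule has average risk at least $V_S+\Pr(\text{an arm in }T\text{ is selected})$. For an MMR rule that probability is positive by Lemma A.1(i). Hence $V>V_S$, a contradiction. ∎

### B.2 Proof of Theorem 2.2

Existence is Lemma A.4.

**Proof of (i).** By (A.2), $\int\min\{e^{\kappa M},e^{\kappa\operatorname{sp}(\theta)}\}\,d\pi\le C/\gamma$. Let $M\to\infty$.

**Proof of (ii).** The function $(h_i-h_j)/p_0$ is the Laplace transform, at $\Sigma^{-1}x$, of the signed measure $(\theta_i-\theta_j)e^{-\theta^\top\Sigma^{-1}\theta/2}d\pi$. It is real analytic. If it vanished identically, then $\theta_i=\theta_j$ would hold $\pi$-a.s. An MMR rule for $\mathcal J\setminus\{j\}$ would then give $r(\pi)\le V^-<V$. So ties form a null set, and $\delta$ is the unique Bayes rule.

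Every MMR rule has average risk at most $V=r(\pi)$, so it equals $\delta$. A unique minimax rule is admissible. Finally, $R(\cdot,\delta)$ is continuous, is at most $V$, and has average $V$, so it equals $V$ on the support.

**Proof of (iii).** Let $m=\mathbb E[\theta\mid x]$, and let $\pi_b$ be $\pi$ translated by $b$. Translation moves the posterior by $b$, so

$$0\ge r(\pi_b)-r(\pi)=\mathbb E[\max(\theta+b)-\max\theta]-\mathbb E[\max(m+b)-\max m].$$

Take $b=\pm te_i$, divide by $t$, and let $t\downarrow0$. Since $m$ has no ties a.s.,

$$\pi(i\text{ is a best arm})\le\Pr(\delta\text{ selects }i)\le\pi(i\text{ is the unique best arm}).$$

All three terms are equal. They are positive by Lemma A.1(i).

**Proof of (iv).** Take $\pi$ on $H$. By (i), its mass outside the cube is at most $Ce^{-cB}$. Screen any rule at $K=B$, integrate against $\pi$, and take the infimum over rules. This gives

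$$V\le V_{[B]}+\mathbb E(\operatorname{sp}(Z)-B)_++(B+\mathbb E\operatorname{sp}(Z))\,Ce^{-cB}.\qquad∎$$

### B.3 Proof of Proposition 3.1

Let $\xi^k=\Sigma^{-1}\theta^k$. Almost every $w\in[-1,1]^J$ has a unique largest coordinate $i$ and a unique maximizer $k$ of $w^\top\xi^k$. At $\theta=Bw$, the posterior concentrates on $\theta^k$ as $B\to\infty$, so arm $k$ is selected with probability tending to one. If $k\ne i$ for some such $w$, regret grows linearly.

Otherwise, by continuity, $\max_lw^\top\xi^l=w^\top\xi^k$ whenever $w_k=\max_lw_l$. Then $\xi^i-\xi^j$ is orthogonal to $\{w:w_i=w_j=\max_lw_l\}$, which spans the hyperplane $w_i=w_j$. Hence $\xi^i-\xi^j=\lambda_{ij}(e_i-e_j)$ with $\lambda_{ij}>0$. Summing around any triple shows that all $\lambda_{ij}$ are equal. This is (3.1). ∎

### B.4 Proof of Theorem 3.1

Put $\Lambda=\varphi/\Phi$. This function is decreasing and log-concave, since $-(\log\Lambda)''(x)$ is the variance of a standard normal conditioned to be below $x$.

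**Step 1. Equal variances.** Let $\Sigma=I$. Since $r$ is concave, some least-favorable prior is exchangeable. For it, $h_i-h_j$ has the sign of $x_i-x_j$, so $\delta$ is the empirical success rule.

Consider a maximizer of its risk, with gaps $0=\Delta_1\le\Delta_2\le\Delta_3$ from the best mean. Let $\Lambda_j(x)=\Lambda(x+\Delta_j)$, and let $\mathbb E_j$ refer to the density proportional to $\Lambda_j(x)\prod_l\Phi(x+\Delta_l)$. The first-order conditions for $j=2,3$ are $\mathbb E_jg_j=1$, where $g_j=\sum_l(\Delta_j-\Delta_l)\Lambda_l$. If $\Delta_2<\Delta_3$, then $g_2<g_3$, and both $g_3$ and $\Lambda_3/\Lambda_2$ are decreasing. This gives $\mathbb E_2g_2<\mathbb E_2g_3\le\mathbb E_3g_3$, which is impossible.

Hence $\Delta_2=\Delta_3=t$, and the risk is $2t\int_t^\infty f$, where

$$f(t)=\int\varphi(x-t)\varphi(x)\Phi(x)\,dx=\frac{e^{-t^2/4}\,\Phi(t/\sqrt6)}{2\sqrt\pi}.$$

The logarithm of this risk has negative second derivative. Its unique maximizer $a$ satisfies $\int_a^\infty f=af(a)$. Every least-favorable prior on $H$ is thus supported on the points $a\Pi e_k$. Its weights are equal, because its Bayes rule must be empirical success. With Lemma A.1(iii), scaling, and Lemma A.4, this proves the "if" part.

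We will need $1.1<a<1.2$. Since $\int_0^\infty f=1/3$, it suffices to compare $\int_0^tf+tf(t)$ with $1/3$.

- The tangent bound for $\log\Phi$ at zero gives $f<0.157$. Also $f(1.1)<0.141$. So the expression is below $0.328$ at $t=1.1$.
- We have $f(0)>0.141$, $f(0.6)>0.153$, and $f(1.2)>0.135$. By log-concavity, the average of $f$ on an interval is at least the geometric mean of its endpoint values. So the expression exceeds $0.336$ at $t=1.2$.

**Step 2. A system of equations.** Suppose $\Sigma_n\to I$ admit three-point least-favorable priors. We must show that the contrast variances are eventually equal. By Lemmas A.1(iii) and A.4, we may replace $\Sigma_n$ by the diagonal matrix with the same contrast variances. By Theorem 2.2(iii) and Proposition 3.1, the priors have the form (3.1).

After rescaling by factors tending to one, their projections form a maximizing sequence for $\Sigma=I$. By Lemma A.4 they converge to the prior of Step 1. Rescale so that $\lambda=a$, and translate along $\mathbf 1$ so that $\sum_ib_i=0$. Then

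$$\theta^k=b+a\sigma_k^2e_k,\qquad\sigma_k^2\to1,\qquad b\to0,\qquad\pi^k\to1/3 .$$

These seven free parameters satisfy seven equations:

- (E1) The three risks $R(\theta^k,\delta)$ are equal.
- (E2) $\partial R(\theta,\delta)/\partial\theta_k=0$ at $\theta^k$, for each $k$.
- (E3) The identity in Theorem 2.2(iii) holds.

With $y=x-b$, the posterior weights are $q_i\propto\pi^i\exp(ay_i-a^2\sigma_i^2/2)$, and the Bayes rule maximizes $a\sigma_i^2q_i+b_i$. Its regions are smoothly moving polygons in the $q$-simplex, on which the density of $q$ is smooth and vanishes to all orders at the boundary. The equations are therefore continuously differentiable. It suffices to show that their derivative at the symmetric solution is injective, since that solution is then isolated.

By permutation symmetry, the derivative splits into two parts. In the direction of a common change in variances, (E2) has nonzero derivative by Step 1. For the other part, it suffices to consider directions

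$$\dot\sigma_i^2=\varepsilon\xi_i,\qquad\dot b_i=a\gamma\xi_i,\qquad\dot\pi^i=w\xi_i/3,\qquad\textstyle\sum_i\xi_i=0,$$

on which the derivative acts by a $3\times3$ matrix in $(\varepsilon,\gamma,w)$ that does not depend on $\xi$.

**Step 3. Linearization.** To first order, the rule maximizes

$$y_i+\xi_i\Big(\alpha+\frac{\gamma}{aq_i}\Big),\qquad a\alpha=w+\varepsilon(1-a^2/2).$$

On the boundary $y_i=y_j=x>y_l$ we have $1/q_i=2+e^{a(y_l-x)}$. The movement of this boundary transfers to arm $i$ the integral of $(\xi_i-\xi_j)(\alpha+\gamma/(aq_i))$ against the density there. A change in variances acts through the heat equation, by $\frac\varepsilon2\sum_i\xi_i\partial^2_{\theta_i}$.

Let $\mathbb E_t$ refer to the density $\varphi(x-t)\varphi(x)\Phi(x)/f(t)$. Put

$$K(x)=\frac{\Lambda(x)}{\Lambda(x-a)},\qquad\mu=\mathbb E_ax,\qquad K_1=\mathbb E_aK,\qquad\Gamma=2\varepsilon+3\gamma .$$

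The function $K$ is decreasing. It equals the mean of $e^{a(y_l-x)}$ given $y_l<x$ when $y_l$ is standard normal.

Let $P(t)$ and $R(t)$ be the probability of selecting $k$ and the risk at $\theta^k+(t-a)e_k$. Their first variations are

$$\dot P(t)=\xi_kf(t)\,\mathbb E_t\Big[\varepsilon\big(\tfrac32x-t+2a\big)+3\alpha+\tfrac{3\gamma}a(2+K)\Big],\qquad\dot R(t)=a\Gamma\xi_k\int_t^\infty f-t\dot P(t).$$

Equations (E1) and (E2) give $\dot R(a)=\dot R'(a)=0$. Equivalently, $\dot P(a)=af(a)\Gamma\xi_k$ and $\dot P'(a)=-2f(a)\Gamma\xi_k$. These read

$$\alpha=\varepsilon\Big(\frac a3-\frac\mu2\Big)-\gamma\Big(\frac{2+K_1}a-a\Big), \tag{B.1}$$

$$\Gamma\,[2-a(a-\mu)]=\varepsilon\big(1-\tfrac32\operatorname{Var}_ax\big)-\frac{3\gamma}a\operatorname{Cov}_a(x,K). \tag{B.2}$$

For $j\ne k$, write the variation of the probability of selecting $j$ at $\theta^k$ as $af(a)(u\xi_j+v\xi_k)$. Probabilities sum to one, so $u-2v=\Gamma$. Equation (E3) gives $u-v=w$. Hence $u=2w-\Gamma$.

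To compute $u$ directly, take $\xi=e_j-e_l$, where $l$ is the third arm. Integration by parts gives

$$\int(x+\Lambda)\varphi\Phi\,\Phi(x-a)\,dx=f(a)(1+2K_1),\qquad\int(x^2-1+x\Lambda)\varphi\Phi\,\Phi(x-a)\,dx=f(a)(3\mu-a).$$

These are the coefficients of $\alpha$ and $\varepsilon/2$. Adding the $\gamma$ terms from the two boundaries of arm $j$ yields

$$au=\alpha(1+2K_1)+\frac\varepsilon2(3\mu-a)+\frac\gamma a(2+5K_1+2K_2),$$

where $K_2=\mathbb E_a[\Lambda(x)/\Lambda(x-2a)]>0$. Substitute $u=2w-\Gamma$ and (B.1). With $A=2a^2-1-2K_1$, we obtain

$$-\varepsilon\Big[\tfrac72a-a^3+\tfrac32\mu+A\Big(\frac\mu2-\frac a3\Big)\Big]=\gamma\Big[3a+\frac{2+5K_1+2K_2}a+A\Big(\frac{2+K_1}a-a\Big)\Big]. \tag{B.3}$$

**Step 4. The linear system has only the zero solution.** Let $z=a/\sqrt6$ and $\ell=\Lambda(z)$. Differentiating $\log f$ and evaluating a Gaussian integral give

$$\mu=\frac a2+\frac\ell{\sqrt6},\qquad\operatorname{Var}_ax=\frac12-\frac{\ell(\ell+z)}6,\qquad K_1=\frac{\ell}{\Lambda(-2z)} .$$

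From $1.1<a<1.2$ and monotonicity of $\Lambda$,

$$0.51<\ell<0.54,\quad\mu<0.83,\quad0.33<K_1<0.38,\quad0.66<A<1.22,\quad0<\tfrac\mu2-\tfrac a3<0.02 .$$

The left bracket in (B.3) therefore lies in $(0,3.8)$, and the right bracket exceeds $7.1$.

If $\varepsilon=0$, then $\gamma=\alpha=w=0$. Otherwise normalize $\varepsilon=1$. Then $-0.54<\gamma<0$, so $\Gamma>0.38$. Since $\mu>a/2$, the left side of (B.2) exceeds $0.38\times1.28>0.48$. Since $K$ is decreasing and $\gamma<0$, the right side is at most $(1+\ell(\ell+z))/4<0.39$. This contradiction proves injectivity. ∎

### B.5 Proof of Theorem 3.2

We prove (i) while allowing $\sigma_2=0<\sigma_1$. This case is understood through the contrasts, whose law is unchanged if $\mathbf 1\mathbf 1^\top$ is added to $\Sigma$.

**Step 0. Coordinates.** Let $W=(\sigma_2^2x_1+\sigma_1^2x_2)/(\sigma_1^2+\sigma_2^2)$. Rescale so that $y=x_3-W$ has variance one. Put $4\varepsilon^2=\sigma_1^2+\sigma_2^2$, and from now on let $x=(x_1-x_2)/(2\varepsilon)$. The contrast experiment is $(x,y)\sim\mathcal N((u,t),I_2)$. After subtracting $\mathbb EW$, the payoffs are

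$$\varepsilon(1-\beta)u,\qquad-\varepsilon(1+\beta)u,\qquad t,$$

where $\beta=(\sigma_2^2-\sigma_1^2)/(\sigma_1^2+\sigma_2^2)\in[-1,1]$. The better of the first two is $\varepsilon\omega(u)$, with $\omega(u)=|u|-\beta u$.

If (i) fails, Lemma A.4 gives problems with $\varepsilon=\varepsilon_n\to0$ and least-favorable priors $\pi_n$ with at most $N$ atoms. Write $V_n$ for the values and $R_n$ for the MMR risk functions. We pass to subsequences freely and assume that $\beta$ converges. In limiting expressions, $\omega$ uses the limit of $\beta$.

Let $b(s)=|s|\Phi(-|s|)$ and $\rho=2b$. The maximizers of $b$ are $\pm a$, where $\Phi(-a)=a\varphi(a)$. Put $p=\Phi(-a)$ and $v=ap$. We have

$$0.75<a<0.76,\qquad0.29<\varphi(a)<0.302,\qquad p<0.23,\qquad\bar\omega-\omega=2\varphi-\rho .$$

**Step 1. The value and the limiting prior.** We claim that

$$V_n=v+\varepsilon v+o(\varepsilon),\qquad\pi_n\to\pi_0:=\text{uniform on }\{-a,a\}^2. \tag{B.4}$$

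Under $\pi_0$ the posterior means of $u$ and $t$ are $a\tanh ax$ and $a\tanh ay$. By dominated convergence,

$$r(\pi_0)=\mathbb E\max\{\varepsilon\omega(u),t\}-\mathbb E\max\{\varepsilon\omega(a\tanh ax),a\tanh ay\}=v+\varepsilon v+o(\varepsilon).$$

This gives the lower bound on $V_n$.

For a function $\zeta$ with $\|\zeta\|_\infty\le1$ and a number $d$, consider the following rule. It selects arm 3 if $y>\varepsilon\omega(x)+\zeta(x)$. Otherwise it selects arm 1 if $x>d$ and arm 2 if not. Put $s=t-\varepsilon\omega(u)$ and $\rho_d(u)=2|u|\Pr_u(u(x-d)<0)$. Given $x$, arm 3 is selected with probability $\Phi(s-\zeta(x)-\varepsilon(\omega(x)-\omega(u)))$. Taylor's theorem shows that the risk is

$$b(s)+s\varphi(s)\big[\bar\zeta(u)+\varepsilon(2\varphi(u)-\rho(u))\big]+\varepsilon\Phi(-s)\rho_d(u)+O(\varepsilon^2+\|\zeta\|_\infty^2). \tag{B.5}$$

The remainder is uniform in $(u,t)$, because $\omega$ is Lipschitz, $|s\varphi'(s-h)|\le C(1+|h|)$, and $|u|\le|x-u|+|d|$ whenever $u(x-d)<0$.

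Take $d=0$ and $\zeta=\varepsilon(a-\eta^{-1}1\{|x|\le\eta\})$. As $\eta\downarrow0$, $\bar\zeta/\varepsilon\to a-2\varphi$ uniformly. The coefficient of $\varepsilon$ in (B.5) then tends to $v$ at $s=a$ and to $\rho(u)-v\le v$ at $s=-a$. It is bounded and equicontinuous in $s$, while $b$ stays below $v$ away from $\pm a$. Letting $\varepsilon\to0$ and then $\eta\to0$ proves the upper bound.

Next integrate (B.5) against $\pi_n$. Every such integral is at least $V_n$. Taking $\zeta=0$ shows that $|s|\to a$ in probability. Let $\nu_n^\pm$ be the $u$-marginals of $\pi_n$ restricted to $\{\pm s>0\}$. Taking $\zeta=\pm\eta g$, and letting $n\to\infty$ and then $\eta\to0$, gives $\int\bar g\,d(\nu_n^+-\nu_n^-)\to0$ for every bounded $g$.

With $g=1$, both total masses tend to $1/2$. With indicators of bounded intervals, the two vague limits have the same Gaussian convolution, so they equal a common measure $\nu$. Taking $\zeta=0$ again, the terms of order $\varepsilon$ give $\int\rho_d\,d\nu\ge v$ for every $d$. The case $d=0$ forces $\nu$ to have mass $1/2$ on $\{\pm a\}$. Differentiating in $d$ at zero makes the two weights equal. This proves (B.4).

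**Step 2. Expansion of the MMR risk.** Let $(m_u,m_t)$ be the posterior mean under $\pi_n$. The MMR rule selects arm 3 when $m_t>\varepsilon\omega(m_u)$, and otherwise follows the sign of $m_u$. The sign of $m_t$ is that of

$$G_n(x,y)=\int te^{ux+ty-(u^2+t^2)/2}\,d\pi_n .$$

This function increases strictly in $y$ from $-\infty$ to $\infty$. Let $\tau_n(x)$ be its root.

By (B.4), $G_n\to ae^{-a^2}\cosh(ax)\sinh(ay)$ and $(m_u,m_t)\to(a\tanh ax,a\tanh ay)$, locally uniformly with derivatives. Hence $\tau_n\to0$ locally uniformly. For $y\ge0$ we have $G_n\ge ce^{-|x|+y/2}-e^{x^2/2}$, and a symmetric bound holds for $y\le0$. Thus $|\tau_n(x)|\le C(1+x^2)$.

We next bound the set $\mathcal B_n=\{0<m_t\le\varepsilon\omega(m_u)\}$. Write $z=(x,y)$ and $\vartheta=(u,t)$. Jensen's inequality gives

$$\exp\big(\tfrac12\mathbb E[|\vartheta-z|^2\mid z]\big)\le\Big(\int e^{-|\vartheta-z|^2/2}d\pi_n\Big)^{-1}\le2e^{(|z|+C)^2/2}.$$

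So $\mathbb E[|u|\mid z]\le CD$ on $[-D,D]^2$ for $D\ge1$. Every atom has regret $V_n\ge v$, and hence $|t|+2\varepsilon|u|\ge v$. Therefore

$$\partial_ym_t=\operatorname{Var}(t\mid z)\ge(v-C\varepsilon D)^2-m_t^2\ge v^2/2$$

wherever $z\in[-D,D]^2$ and $0\le m_t\le C\varepsilon D$, provided $D\le c/\varepsilon$. Each vertical section of $\mathcal B_n\cap[-D,D]^2$ thus has length at most $C\varepsilon D$.

On a fixed square, these sections approach $y=0$ and have length $\varepsilon(f(x)+o(1))$, where $f(x)=\omega(\tanh ax)/a$. Summing the preceding bound over larger squares against the Gaussian tails gives

$$\Pr\nolimits_{u,t}(\mathcal B_n)=\varepsilon\varphi(t)\bar f(u)+o(\varepsilon)$$

locally uniformly. Define

$$g_n^t(x)=\frac1\varepsilon\int_0^{\tau_n(x)}e^{ts-s^2/2}\,ds,\qquad\text{so that}\qquad\Pr\nolimits_{u,t}(m_t>0)=\Phi(t)-\varepsilon\varphi(t)\bar g_n^t(u).$$

Then, locally uniformly in $u$ and in $t\ne0$,

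$$R_n(u,t)=b(t)+\varepsilon\Big\{t\varphi(t)(\bar g_n^t+\bar f)+\omega1\{t<0\}-\Phi(-t)(\omega-\rho)\Big\}(u)+o(\varepsilon). \tag{B.6}$$

We also need a cruder estimate on a larger range. For bounded $u$ and $|t|\le\log(1/\varepsilon)$, taking $D=2\log(1/\varepsilon)$ gives $|t|\Pr(\mathcal B_n)=o(1)$. Moreover $|t|\,|\Phi(t)-\Phi(t-\tau)|\le C|\tau|(1+|\tau|)$. By dominated convergence, uniformly on this range,

$$R_n(u,t)=b(t)+o(1). \tag{B.7}$$

**Step 3. The limiting boundary.** Since $R_n\le V_n$, (B.6) bounds $\bar g_n^a$ above and $\bar g_n^{-a}$ below, locally uniformly. As $g_n^t$ increases in $t$, both sequences are locally uniformly bounded.

Both $g_n^a$ and $g_n^{-a}$ have the sign of

$$E_n(x)=-e^{a^2}G_n(x,0)/(a^2\varepsilon).$$

This is a sum of at most $N$ exponentials, so it has fewer than $N$ zeros or vanishes identically. By the mean value theorem, $g_n^{\pm a}=(1+o(1))E_n/\cosh ax$ locally uniformly.

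We may assume that the $u$-coordinate of each atom converges in $[-\infty,\infty]$. An atom with bounded $u$ and $|t|>\log(1/\varepsilon)$ has a coefficient in $E_n$ tending to zero, so its term can be dropped when taking limits. Every other atom with bounded $u$ has $|t|\to a$, by (B.7). Lemmas A.5(i), A.6, and A.5(ii), in that order, give

$$g_n^{\pm a}\to g=\frac{\sum_wP_w(x)e^{wx}}{\cosh ax},\qquad\bar g_n^{\pm a}\to\bar g,$$

locally uniformly. For $|t|\le1$ we have $|g_n^t-g_n^a|\le g_n^1-g_n^{-1}\le C(g_n^a-g_n^{-a})$, because both differences are comparable to $\min(\tau_n^2,1)/\varepsilon$. Hence $\bar g_n^t\to\bar g$ uniformly in $|t|\le1$ as well.

Set

$$k=g+f-\omega,\qquad q=\bar k+2\varphi,\qquad\underline q=(\rho-v)/p .$$

The braces in (B.6) converge to $pq$ as $t\to a$ and to $\rho-pq$ as $t\to-a$. Thus

$$\underline q\le q\le a\quad\text{on }\mathbb R. \tag{B.8}$$

The two bounds meet exactly at $\pm a$. In particular $q(\pm a)=a$ and $q'(a)=0$.

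At an atom, $R_n=V_n$ and $b(t)\le v$. So an atom converging to $(w,a)$ forces $q(w)=a$, and its coefficient in $E_n$ is negative. An atom converging to $(w,-a)$ forces $q(w)=\underline q(w)$, and its coefficient is positive. For $w\ne\pm a$ only one type can occur, and Lemma A.6 makes $P_w$ a constant of the corresponding sign or zero.

Define

$$k_0(x)=-(|x|+1/a)(1-|\tanh ax|).$$

This function is even and increases strictly in $|x|$ from $-1/a$ to $0$. Indeed, for $x>0$ its derivative is $(1-\tanh ax)[(1+ax)(1+\tanh ax)-1]$. Direct substitution gives

$$k-k_0=g+\beta x-x\tanh ax+(1-\beta\tanh ax)/a .$$

Hence $(k-k_0)\cosh ax$ is an exponential polynomial that differs from $g\cosh ax$ only at the exponents $\pm a$.

If it had an exponent outside $[-a,a]$, or a nonconstant coefficient at $\pm a$, then $k$ would tend to $+\infty$ or $-\infty$ at one end of the line. So would $\bar k$, contrary to (B.8). With $p_*(x)=\frac12(\varphi(x-a)+\varphi(x+a))$, we therefore have a finite representation

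$$k(x)=k_0(x)+\sum_{|w|\le a}\nu_w\frac{\varphi(x-w)}{p_*(x)}. \tag{B.9}$$

Here $\nu_w<0$ implies $q(w)=a$, and $\nu_w>0$ implies $q(w)=\underline q(w)$.

**Step 4. The lower bound is slack on $(-a,a)$.** Let $\mathcal K$ be the convex set of $\tilde k\in L^2(p_*)$ with $\underline q\le\bar{\tilde k}+2\varphi\le a$ on $[-a,a]$. By (B.9), every $\tilde k\in\mathcal K$ satisfies

$$\langle k-k_0,\tilde k-k\rangle_{L^2(p_*)}=\sum_w\nu_w\big(\bar{\tilde k}(w)-\bar k(w)\big)\ge0. \tag{B.10}$$

So $k$ is the projection of $k_0$ onto $\mathcal K$. By uniqueness of the projection and reflection symmetry, $k$ is even.

On $(0,a]$ we have $\underline q''=-2(2-u^2)\varphi(u)/p<-3.5$. Since $\underline q'(a)=0$, it follows that $\underline q\le a-1.75(a-u)^2$ there. Let $k_1$ be the even polynomial with

$$\bar k_1(u)=a-2\varphi(a)+\varphi(a)(u^2-a^2)-0.1(u^2-a^2)^2 .$$

As a function of $u^2$, $2\varphi$ has second derivative in $(0,0.2)$. Hence $a-0.1(u^2-a^2)^2\le\bar k_1+2\varphi\le a$, and $k_1\in\mathcal K$.

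Take variances under $p_*$. For even functions they agree with variances under $\mathcal N(a,1)$. The Hermite expansion gives

$$\operatorname{Var}k_1=\sum_{j=1}^4\frac{\bar k_1^{(j)}(a)^2}{j!}=(2p)^2+\frac{(2\varphi(a)-0.8a^2)^2}2+\frac{(2.4a)^2}6+\frac{2.4^2}{24}<1.1 .$$

The range of $k_0$ gives $\operatorname{Var}k_0\le1/(4a^2)<0.45$.

Both $k$ and $k_1$ have mean $a-2\varphi(a)$. So (B.10) implies $\operatorname{Var}(k-\frac{k_0+k_1}2)\le\operatorname{Var}(\frac{k_1-k_0}2)$. By the triangle inequality and the parallelogram law,

$$\operatorname{Var}k\le\operatorname{Var}k_0+\operatorname{Var}k_1<1.55 .$$

For $|u|\le a$, the symmetrized $\mathcal N(u,1)$ density is at most $e^{a^2/2}p_*$. Since $k$ is even,

$$|\bar k''(u)|=\big|\operatorname{Cov}_{\mathcal N(u,1)}\big(k,(x-u)^2\big)\big|\le(2e^{a^2/2}\cdot1.55)^{1/2}<2.1 .$$

Also $2\varphi''>-0.8$. Thus $(q-\underline q)''>3.5-2.1-0.8>0$ on $(0,a]$. Since $q-\underline q$ and its derivative vanish at $a$, we conclude that $q>\underline q$ on $(-a,a)$.

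**Step 5. Contradiction.** By Step 4, $\nu_w\le0$ for $|w|<a$. Average (B.9) over $x\mapsto-x$. Then $k$ equals $k_0$, plus a constant, plus nonpositive multiples of the functions $\cosh wx/\cosh ax$ with $|w|<a$. Hence $k'>0$ on $(0,\infty)$. For $u>0$,

$$q'(u)=2u\varphi(u)\Big[\int_0^\infty\frac{\sinh ux}u\,e^{-x^2/2}k'(x)\,dx-1\Big].$$

The bracket increases strictly in $u$ and vanishes at $u=a$. So $q'<0$ on $(0,a)$, and $q(0)>q(a)=a$. This contradicts (B.8) and proves (i).

**Step 6. Proof of (ii).** Openness follows from Lemma A.1(iii). Fix $\sigma_1$ so that the three-arm problem with variances $(\sigma_1^2,0,1)$ has values $V_0^{(N)}<V_0$. In the $J$-arm problem, give arms 1 and 3 variances $\sigma_1^2$ and $1$, and give each arm in $T=\mathcal J\setminus\{1,3\}$ variance $\eta^2$. Then $V\ge V_{\{1,2,3\}}\ge V_0$, by Theorem 2.1 and Lemma A.1(iii).

Map any $N$-point prior to the three-arm problem by $\theta\mapsto(\theta_1,\max_T\theta_j,\theta_3)$. Some invariant rule has average risk at most $V_0^{(N)}$ against the image. Screen this rule at $K$ and apply it to $(x_1,\max_Tx_j,x_3)$, interpreting the middle choice as the empirical leader in $T$.

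Conditionally on $Z_T$, this is the three-arm experiment with its middle mean moved by at most $\max_T|Z_j|$. Choosing the leader in $T$ costs at most $2\max_T|Z_j|$. Lemma A.2(i) gives

$$V^{(N)}\le V_0^{(N)}+\epsilon_K+C_K\eta,$$

where $\epsilon_K\to0$ as $K\to\infty$, and neither $\epsilon_K$ nor $C_K$ depends on $\eta$. Choose $K$ large and then $\eta$ small. ∎

### B.6 Proof of Theorem 4.1

Let $\pi$ be least favorable on $H$, and put $d=J-1$. Give $H$ the inner product induced by $\Sigma^{-1}$, so that $z=\Pi x$ is standard normal around $\Pi\theta$. Write $\theta_i-\theta_j=\langle n_{ij},\theta\rangle$. The rule $\delta$ is determined by the signs of

$$G_{ij}(z)=\int\langle n_{ij},\theta\rangle e^{\langle\theta,z\rangle}\,d\nu(\theta),\qquad d\nu=e^{-|\theta|^2/2}d\pi .$$

The set $\{\chi_M<1\}$ lies in $\{|z|\le D\}$ for $D=C_0M$, where $C_0$ depends only on $\Sigma$. We take $M$ large.

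**Step 1. Moment matching.** Restricting $\nu$ to $\{|\theta|\le4D\}$ changes $G_{ij}$ by at most $Ce^{-D^2}$ on $\{|z|\le D\}$. Let $m=\lceil4e^2D^2\rceil$. By Carathéodory's theorem, some positive measure $\tilde\nu$ on $\{|\theta|\le4D\}$, with at most $\binom{m+d}d+1$ atoms, has the same moments up to degree $m$ as the restriction.

For $|s|\le4D^2$, the Taylor polynomial of $e^s$ of degree $m-1$ has error at most $e^{4D^2-m}$. The functions $\tilde G_{ij}$ defined by $\tilde\nu$ therefore satisfy $|\tilde G_{ij}-G_{ij}|\le Ce^{-D^2}$ on $\{|z|\le D\}$. Take the prior proportional to $e^{|\theta|^2/2}\tilde\nu$. It has $O(M^{2d})$ points.

**Step 2. Comparison of the rules.** Within $\{|z|\le D\}$, a Bayes rule $\tilde\delta$ can differ from $\delta$ only where some $|G_{ij}|\le Ce^{-D^2}$. As shown in Appendix B.2, $\theta_i-\theta_j$ is not zero $\pi$-a.s. Hence the derivative of $G_{ij}$ along $n_{ij}$ satisfies

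$$\int\langle n_{ij},\theta\rangle^2e^{\langle\theta,z\rangle}\,d\nu\ge ce^{-CD}$$

on this ball. By Fubini's theorem, the rules can differ only on a subset of the ball of volume at most $CD^{d-1}e^{CD-D^2}$.

On the ball, $\operatorname{sp}(\theta)$ times the density of $z$ is at most $CD$, uniformly in $\theta\in\mathbb R^J$. The risks of $\tilde\delta^{[M]}$ and $\delta^{[M]}$ thus differ by at most $Ce^{-D^2/2}$ everywhere. By (A.1),

$$\sup_\theta R(\theta,\tilde\delta^{[M]})\le V+Ce^{-\kappa M}.$$

Taking $M$ to be a sufficiently large multiple of $\log(1/\eta)$ completes the proof. ∎
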